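# How many uncertain parameters does robust linear semi-infinite duality need?

Claude

*Autonomous unpublished manuscript*

**Abstract** In the robust duality theory of linear semi-infinite programming every constraint has its own uncertain parameter, so the optimistic dual generally ranges over an infinite-dimensional set of scenarios. We ask for the least number $q$ of affine parameters, shared by all constraints and ranging over a compact convex set, that generate the same robust moment cone for every feasible choice of nominal data. For $n\ge 2$ variables, an arbitrary index set and compact convex uncertainty sets, we prove that $H-1\le q\le Cn^8(\log n)H$. Here $C$ is an absolute constant and $H$ is a metric entropy of the worst-case data, viewed as functions of the decision. For fixed $n$, it follows that $O(\log m)$ parameters suffice for $m$ constraints, and that $O(\log\kappa)$ suffice for any family of full-dimensional ellipsoids with axis ratios at most $\kappa$. Both orders are sharp. For boxes, $q$ is finite exactly when there are finitely many edge directions. The scenarios we construct need not be continuous in the index. Under additional regularity assumptions they can be parameterized by continuous or polynomial functions.

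**Keywords** Robust optimization · Semi-infinite linear programming · Robust moment cone · Coupled uncertainty · Metric entropy

**Mathematics Subject Classification** 90C34 · 90C17 · 90C46 · 41A46

## 1 Introduction

Robust duality states that the value of the robust counterpart of an uncertain program equals the best value of its uncertain dual, and that the latter is attained [2,14]. When it holds, a single scenario certifies the robust optimal value. Goberna, Jeyakumar, Li and López [13] developed this theory for the uncertain linear semi-infinite program

$$
(USP)\qquad \inf\ \langle c,x\rangle\quad\text{s.t.}\quad \langle a_t,x\rangle\ge b_t,\ \ t\in T,
$$

where $x\in\mathbb R^n$, $T$ is a nonempty set, and $u_t=(a_t,b_t)$ is only known to lie in a set $\mathcal U_t\subset\mathbb R^{n+1}$. **We assume throughout that $n\ge2$ and that every $\mathcal U_t$ is nonempty, compact and convex.** A *scenario* is a selection $u=(u_t)_{t\in T}$ with $u_t\in\mathcal U_t$, and $\mathcal U$ denotes the set of all scenarios. The robust counterpart is

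$$
(RSP)\qquad \inf_{x\in F}\ \langle c,x\rangle,\qquad F:=\{x:\langle a,x\rangle\ge b\ \ \forall (a,b)\in\mathcal U_t,\ \forall t\in T\}.
$$

With a set of scenarios $S\subset\mathcal U$ we associate the optimistic dual

$$
(ODP_S)\qquad \sup_{u\in S,\ \lambda\in\mathbb R_+^{(T)}}\Big\{\sum_{t\in T}\lambda_tb_t:\ \sum_{t\in T}\lambda_ta_t=c\Big\},
$$

where $\mathbb R_+^{(T)}$ is the set of finitely supported nonnegative multipliers, and the cone

$$
M(S):=\bigcup_{u\in S}\operatorname{co}\operatorname{cone}\{(a_t,b_t),\,t\in T;\ (0_n,-1)\}.
$$

Problem $(ODP_S)$ amounts to maximizing $\gamma$ subject to $(c,\gamma)\in M(S)$. For $S=\mathcal U$ we obtain the problem $(ODP)$ and the *robust moment cone* $M$ of [13]. It is shown there that, when $F\neq\emptyset$, the equality $\inf(RSP)=\max(ODP)$ holds for all objectives with finite value exactly when $M$ is closed and convex.

In this theory each constraint chooses its data independently of the others. In applications, by contrast, the data often depend on one finite-dimensional parameter. We call a set of scenarios of the form

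$$
S=\Big\{u^0+\sum_{j=1}^q z_ju^j:\ z\in Z\Big\}\subset\mathcal U,
$$

with maps $u^j:T\to\mathbb R^{n+1}$ and a nonempty compact convex set $Z\subset\mathbb R^q$, a *model with $q$ parameters*. The robust counterpart depends only on the range of each $u_t$, and so ignores any coupling between the constraints [3]. The optimistic dual is sensitive to it.

To see this, take $T=[0,1]$ and the constraints

$$
\theta_t(x_1+tx_2)+(1-\theta_t)(x_3+tx_4)\ge -t^2,\qquad \theta_t\in[0,1]. \tag{1}
$$

Robust duality holds here by [13, Corollary 1]. Example 1 below shows that it fails for some objective once the scenarios are restricted to a model, however many parameters the model has.

Our aim is to determine how many parameters robust duality needs. A change of nominal data is a map $v:T\to\mathbb R^{n+1}$, which replaces $\mathcal U_t$ by $\mathcal U_t+v_t$. We call $v$ *admissible* if the resulting robust feasible set is nonempty. A model $S$ is *exact* if

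$$
M(S+v)=M(\mathcal U+v)\quad\text{for every admissible } v .
$$

An exact model gives the same robust feasible set, the same dual values and the same dual attainment as the full set of scenarios. Let $q(\mathcal U)$ be the least number of parameters of an exact model, with $q(\mathcal U)=\infty$ if there is none.

We make three contributions. First, we introduce the *response entropy* $H(\mathcal U)$, which measures how much the worst-case data differ from one constraint to another, and we prove that

$$
H(\mathcal U)-1\ \le\ q(\mathcal U)\ \le\ Cn^8(\log n)\,H(\mathcal U)
$$

with an absolute constant $C$. No topology on $T$ and no smoothness of the sets $\mathcal U_t$ are assumed.

Second, we evaluate this estimate for standard uncertainty sets. For fixed $n$, we find the order of $1+q(\mathcal U)$ for every family of ellipsoids and every family of boxes. Ellipsoids of full dimension and bounded axis ratio may rotate freely with $t$ and still have an exact model. Boxes have one only if they have finitely many edge directions.

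Third, we show that the lower bound is already forced by a single program, obtained by adding five variables with deterministic coefficients.

Later work on robust duality [11,12,21] extends [2,13,14] to more general spaces, functions and uncertainty sets. Coupled uncertainty has mostly been studied in adjustable robust optimization, where [4–6,19] give conditions for static solutions to be optimal, or bound their loss, for a given uncertainty set. Proposition 1 below is a criterion of this kind. In [8], a few directions are selected from a dictionary to approximate an affine uncertainty model. To our knowledge, the least dimension of a model that preserves robust duality has not been studied.

The closest quantitative result is the theorem of Linial and Novik [17] on neighborly centrally symmetric polytopes. It essentially settles the case of finitely many segments in general position, with a better dependence on $n$ than ours. Our lower bound uses the same volume argument. Dimension arguments against universal finite-dimensional convex bodies go back to Bessaga [7].

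The main new step is the upper bound, for arbitrary convex sets and infinitely many constraints. It draws on three known ideas: codes give sparse-recovery matrices [9], products of squares give neighborly embeddings [16], and a nonconstant function can be flat on a suitably chosen set [20].

Section 2 characterizes exact models and proves the lower bound. Section 3 proves the upper bound. Section 4 treats standard uncertainty sets and regular scenarios, Section 5 treats fixed nominal data, and Section 6 concludes.

## 2 Exact models and response entropy

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B_d$ for the closed unit ball of $\mathbb R^d$. A set is *$\varepsilon$-separated* if its distinct points are at distance at least $\varepsilon$. A comparison of volumes gives the following standard fact.

**(V)** For $0<\varepsilon\le1$, an $\varepsilon$-separated subset of the unit ball of a $k$-dimensional normed space has at most $(3/\varepsilon)^k$ points.

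The worst slack of constraint $t$ at $x$ is

$$
g_t(x):=\min\{\langle a,x\rangle-b:\ (a,b)\in\mathcal U_t\}.
$$

Let $D_t$ be the set of points $x$ at which the minimizer is unique, and denote this minimizer by $w_t(x)$. The function $g_t$ is finite and concave. Where it is differentiable, every minimizer has $a=\nabla g_t(x)$, which also determines $b$. Hence $D_t$ has full Lebesgue measure. By compactness of $\mathcal U_t$, the *response* $w_t$ is continuous on $D_t$. For finite $I\subset T$ we put $D_I:=\bigcap_{t\in I}D_t$.

Consider the class of normalized scalar responses

$$
\mathcal R:=\{\ell\circ w_t:\ t\in T,\ \ \ell:\mathbb R^{n+1}\to\mathbb R\text{ affine},\ \ |\ell|\le1\text{ on }\mathcal U_t\}\subset L^\infty(\mathbb R^n).
$$

Let $P(\varepsilon)$ be the supremum of the sizes of its finite $\varepsilon$-separated subsets. The *response entropy* is

$$
H(\mathcal U):=\sup_{0<\varepsilon\le1}\frac{\log P(\varepsilon)}{\log(3/\varepsilon)} .
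$$

It is at least $1$, because $\mathcal R$ contains the constants $-1,0,1$. It is finite exactly when $\mathcal R$ has finite upper box dimension. It does not change when the sets $\mathcal U_t$ are translated or dilated. The uniform distance between responses is a relative of the Demyanov distance between convex sets [10].

The first lemma describes a situation in which equality of dual values forces a model to contain a particular kind of scenario.

**Lemma 1** *Let $S$ be a model, let $I\subset T$ be finite, let $x\in D_I$, and write $w_t(x)=(\bar a_t,\bar b_t)$ for $t\in I$. Suppose that:*

(i) *$g_t(x)=0$ for $t\in I$, and the vectors $\bar a_t$, $t\in I$, are linearly independent;*

(ii) *some $y\in\mathbb R^n$ satisfies $\langle a,y\rangle\ge1$ for all $(a,b)\in\mathcal U_t$, $t\in I$;*

(iii) *$\langle a,x\rangle-b\ge\|a\|$ for all $(a,b)\in\mathcal U_t$, $t\notin I$.*

*If $\sup(ODP_S)=\sup(ODP)$ for $c=\sum_{t\in I}\bar a_t$, then some $u\in S$ satisfies $u_t=w_t(x)$ for all $t\in I$.*

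*Proof* We have $x\in F$ and $\sum_{t\in I}\bar b_t=\langle c,x\rangle$, so $\sup(ODP)=\langle c,x\rangle$. Hence there are $u^k\in S$ and $\lambda^k\in\mathbb R_+^{(T)}$ with

$$
\sum_t\lambda^k_ta^k_t=c,\qquad \sum_t\lambda_t^k\big(\langle a_t^k,x\rangle-b_t^k\big)\to0 .
$$

All terms of the second sum are nonnegative. By (iii), $\sum_{t\notin I}\lambda_t^ka_t^k\to0$. By (ii), the multipliers $\lambda^k_t$, $t\in I$, are therefore bounded. Since $Z$ is compact, a subsequence yields $u\in S$ and $\lambda_t\ge0$, $t\in I$, such that

$$
\sum_{t\in I}\lambda_ta_t=c,\qquad \lambda_t(\langle a_t,x\rangle-b_t)=0\quad(t\in I).
$$

Thus $u_t=w_t(x)$ whenever $\lambda_t>0$, and so $\sum_{t\in I}\lambda_t\bar a_t=c$. Linear independence gives $\lambda_t=1$ for all $t\in I$. □

**Proposition 1** *For a model $S$, the following are equivalent:*

(i) *$S$ is exact.*

(ii) *$\sup(ODP_{S+v})=\sup(ODP_{\mathcal U+v})$ for all admissible $v$ and all $c\in\mathbb R^n$.*

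(iii) *For every $I\subset T$ with $|I|\le n$ and every $x\in D_I$, some $u\in S$ satisfies $u_t=w_t(x)$ for all $t\in I$.*

*Proof* [(i) ⇒ (ii)] The cones determine the dual values.

[(ii) ⇒ (iii)] Let $I=\{t_1,\dots,t_k\}$, and let $e_1,\dots,e_n$ be the unit vectors of $\mathbb R^n$. Put

$$
v_{t_i}:=R\,(e_i,x_i)-w_{t_i}(x),\qquad v_t:=(0_n,-R_t)\quad(t\notin I).
$$

For large $R$ and $R_t$, the translated sets satisfy the hypotheses of Lemma 1 with $y=(1,\dots,1)$. In particular $v$ is admissible. Their responses are $w_t+v_t$, so Lemma 1 gives (iii).

[(iii) ⇒ (i)] Condition (iii) is invariant under translation. It therefore suffices to prove $M\subset M(S)$ when $F\ne\emptyset$.

Let $(c,\gamma)\in M$. There are a scenario $(a_t,b_t)_{t\in T}$ and a multiplier $\lambda$ with $\sum\lambda_ta_t=c$ and $\sum\lambda_tb_t\ge\gamma$. Keep the scenario fixed, and maximize $\sum\lambda_tb_t$ subject to $\sum\lambda_ta_t=c$ over nonnegative multipliers supported in the same finite set. This linear program is bounded because $F\ne\emptyset$. By passing to a basic optimal solution, we may assume that the support $I$ of $\lambda$ has at most $n$ elements.

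The set $Y:=\{\sum_{t\in I}\lambda_tu_t:u\in S\}$ is compact and convex. By (iii),

$$
\min_{(a,b)\in Y}\big(\langle a,x\rangle-b\big)\le\sum_{t\in I}\lambda_tg_t(x)\le\langle c,x\rangle-\gamma \tag{2}
$$

for $x\in D_I$, and by continuity for all $x$.

Suppose that $(c,\gamma)\notin Y+\mathbb R_+(0_n,-1)$. Strict separation gives $y\in\mathbb R^n$ and $\beta\ge0$ with

$$
\langle c,y\rangle-\beta\gamma<\min_{(a,b)\in Y}\big(\langle a,y\rangle-\beta b\big).
$$

Since $Y$ is compact, we may increase $\beta$ slightly and assume $\beta>0$. Then $x=y/\beta$ contradicts (2). Hence $(c,\gamma)\in Y+\mathbb R_+(0_n,-1)\subset M(S)$. □

The lower bound uses only pairs of constraints.

**Proposition 2** *If a model with $q$ parameters satisfies condition (iii) of Proposition 1 for all $I$ with $|I|\le2$, then $q\ge H(\mathcal U)-1$.*

*Proof* Write $u(z)$ for the scenario with parameter $z$. The affine functions on $Z$, with the supremum norm, form a space of dimension at most $q+1$. If $|\ell|\le1$ on $\mathcal U_t$, then $\Phi_{t,\ell}(z):=\ell(u_t(z))$ lies in its unit ball. The hypothesis for $I=\{t,s\}$ gives

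$$
\|\ell\circ w_t-\ell'\circ w_s\|_\infty\le\max_{z\in Z}|\Phi_{t,\ell}(z)-\Phi_{s,\ell'}(z)| .
$$

Hence $P(\varepsilon)\le(3/\varepsilon)^{q+1}$ by (V). □

**Example 1** In system (1), take $s\ne s'$ in $[0,1]$ and put

$$
c=(1,s,1,s'),\qquad x=(s^2,-2s,s'^2,-2s').
$$

The slack of constraint $t$ at $x$ is $\theta_t(t-s)^2+(1-\theta_t)(t-s')^2$. It is nonnegative, and it vanishes only for $(t,\theta_t)=(s,1)$ and $(t,\theta_t)=(s',0)$. The coefficient vectors of these two constraints add up to $c$. So $x$ is optimal, and every optimal solution of $(ODP)$ has $\theta_s=1$ and $\theta_{s'}=0$.

In a model, each $\theta_t$ is an affine function from $Z$ to $[0,1]$. If $\inf(RSP)=\max(ODP_S)$ held for all these objectives, the functions $\theta_t$ would form an infinite $1$-separated set. This contradicts (V).

## 3 Exact models: construction and size

By Proposition 1, we must interpolate the worst-case data at any $n$ indices while keeping the data at all other indices inside their uncertainty sets. The $n$ indices may have arbitrarily close responses, at several different scales. We therefore encode the indices by real numbers in such a way that the responses become very flat functions of the code, and then apply Hermite interpolation.

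Throughout this section $B:=120n^2$.

**Lemma 2** *Let $k\ge1$. Let $(T,d)$ be a pseudometric space that, for each $0<\delta\le1/B$, has a partition into at most $\delta^{-k}$ sets of diameter at most $\delta$. Put*

$$
\nu:=\lceil40nk\log_2B\rceil,\qquad L:=10n^2\nu .
$$

*Then there exist a partition of $T$ into cells, numbers $\rho(t,s)\in[0,1/B]$ for $t,s$ in the same cell, and maps*

$$
\beta_l:T\to\{0,\dots,60n^2-1\},\qquad h_l:T\to[0,1/B]\qquad(l=1,\dots,L),
$$

*with each $\beta_l$ constant on cells, such that:*

(i) *if $t,s$ lie in different cells, then $\beta_l(t)\ne\beta_l(s)$ for all but at most $\nu$ values of $l$;*

(ii) *if $t,s$ lie in the same cell, then $|h_l(t)-h_l(s)|\ge\rho(t,s)^2$ for all but at most $\nu$ values of $l$;*

(iii) *if $t,s$ lie in the same cell, then $d(t,s)\le\rho(t,s)^{10n}$, and $|h_l(t)-h_l(s)|\le\rho(t,s)$ for all $l$.*

*Proof* Put $A:=B/2$ and $\varepsilon_j:=B^{-2^j}$ for $j\ge0$. Put $m_0:=1$ and $m_j:=2^{j-1}$ for $j\ge1$. Let $\mathcal Q_j$ be the common refinement of the given partitions for $\delta=\varepsilon_0^{10n},\dots,\varepsilon_j^{10n}$. The partitions $\mathcal Q_j$ are nested, and

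$$
|\mathcal Q_j|\le B^{10nk\,2^{j+1}}\le2^{m_j\nu}.
$$

We use the greedy Gilbert–Varshamov construction. Among the words of length $L$ over $\{0,\dots,A^{m}-1\}$, the proportion that agree with a given word in at least $\nu$ places is at most

$$
\binom L\nu A^{-m\nu}\le(30n^2)^\nu A^{-m\nu}\le2^{-m\nu}.
$$

We can therefore choose $2^{m\nu}$ words, any two of which agree in fewer than $\nu$ places. Take $m=m_j$ and assign distinct such words to the members of $\mathcal Q_j$. Let $c_{j,l}(t)$ be the $l$th letter of the word assigned to the member containing $t$.

The cells are the members of $\mathcal Q_0$. Define

$$
\beta_l:=c_{0,l},\qquad h_l:=2\sum_{j\ge1}\varepsilon_jc_{j,l},\qquad
\rho(t,s):=\inf\{\varepsilon_j:\ t,s\text{ lie in one member of }\mathcal Q_j\}.
$$

Then (i) holds. For $j\geq1$ we have $\varepsilon_{j-1}/\varepsilon_j=B^{m_j}\ge2A^{m_j}$, so the $j$th term of $h_l$ lies in $[0,\varepsilon_{j-1}-\varepsilon_j]$. The sum of the terms after the $j$th therefore lies in $[0,\varepsilon_j]$. This gives $0\le h_l\le1/B$ and the second part of (iii). The first part of (iii) follows from the choice of $\mathcal Q_j$.

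Statement (ii) is trivial if $\rho(t,s)=0$. If $\rho(t,s)=\varepsilon_j$, then the first $j$ terms of $h_l(t)$ and $h_l(s)$ agree, and $c_{j+1,l}(t)\ne c_{j+1,l}(s)$ for all but at most $\nu$ values of $l$. For such $l$,

$$
|h_l(t)-h_l(s)|\ge2\varepsilon_{j+1}-\varepsilon_{j+1}=\varepsilon_j^2 . \qquad\square
$$

The next estimate does not deteriorate when interpolation nodes approach one another.

**Lemma 3** *Let $y_1,\dots,y_m$ be distinct real numbers, and let $\zeta_1,\dots,\zeta_m$ be vectors with $\|\zeta_i-\zeta_j\|\le\theta|y_i-y_j|^{2m}$ for all $i,j$. Let $\pi$ be the vector polynomial of degree less than $2m$ with $\pi(y_i)=\zeta_i$ and $\pi'(y_i)=0$ for all $i$. If $y\in\mathbb R$ and $y_i$ is a node nearest to $y$, then*

$$
\|\pi(y)-\zeta_i\|\le16^m\theta\prod_{j=1}^m(y-y_j)^2 .
$$

*Proof* We may assume that $y$ is not a node. Add $y$ as a simple node with value $\zeta_i$. Since $|y_i-y_j|\le2|y-y_j|$, the enlarged data satisfy the same inequalities with $4^m\theta$ in place of $\theta$.

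List the nodes as $\tau_0\le\dots\le\tau_{2m}$, with each $y_j$ occurring twice. We claim that the divided differences of order $k=1,\dots,2m$ satisfy

$$
\|[\tau_a,\dots,\tau_{a+k}]\|\le2^{k-1}4^m\theta\,(\tau_{a+k}-\tau_a)^{2m-k}.
$$

For $k=1$ this follows from the inequalities above, the divided difference at a double node being zero. For $k\ge2$ we have $\tau_{a+k}>\tau_a$, and the recursion for divided differences gives the inductive step.

Newton's formula $\zeta_i-\pi(y)=[\tau_0,\dots,\tau_{2m}]\prod_j(y-y_j)^2$ completes the proof. □

**Theorem 1** *There is an absolute constant $C$ such that, for all $n\ge2$ and every family of nonempty compact convex sets $\mathcal U_t\subset\mathbb R^{n+1}$,*

$$
H(\mathcal U)-1\le q(\mathcal U)\le Cn^8(\log n)\,H(\mathcal U).
$$

*In particular, an exact model exists if and only if $H(\mathcal U)<\infty$.*

*Proof* The lower bound follows from Propositions 1 and 2. For the upper bound, assume $H:=H(\mathcal U)<\infty$ and put $r:=1/(n+1)$.

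*Step 1: normalization.* Let $d_t:=\dim\mathcal U_t$. By John's theorem [15] there is an affine bijection $\phi_t:\operatorname{aff}\mathcal U_t\to\mathbb R^{d_t}$ with $r\mathbb B_{d_t}\subset\phi_t(\mathcal U_t)\subset\mathbb B_{d_t}$. Define

$$
W_t:=\phi_t(\mathcal U_t)\times\mathbb R^{n+1-d_t},\qquad \zeta_t(x):=(\phi_t(w_t(x)),0)\in W_t\cap\mathbb B_{n+1}.
$$

Let $\Lambda_t$ be the projection of $\mathbb R^{n+1}$ onto the first $d_t$ coordinates, followed by $\phi_t^{-1}$. The set $W_t$ is closed and convex and contains $r\mathbb B_{n+1}$. Moreover $\Lambda_t(W_t)=\mathcal U_t$ and $\Lambda_t(\zeta_t(x))=w_t(x)$.

Put $d(t,s):=\operatorname{ess\,sup}_x\|\zeta_t(x)-\zeta_s(x)\|$. Each $\zeta_t$ is continuous on the full-measure set $D_t$, so

$$
\|\zeta_t(x)-\zeta_s(x)\|\le d(t,s)\ \ (x\in D_t\cap D_s),\qquad \operatorname{dist}(\zeta_s(x),W_t)\le d(t,s)\ \ (x\in D_s). \tag{3}
$$

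Every coordinate of $\zeta_t$ belongs to $\mathcal R$. Given $0<\delta\le1$, approximate each coordinate by a member of a maximal $\delta/(2\sqrt{n+1})$-separated subset of $\mathcal R$. This partitions $T$ into sets of diameter at most $\delta$, whose number is at most

$$
\big(6\sqrt{n+1}/\delta\big)^{(n+1)H}. \tag{4}
$$

Since $6\sqrt{n+1}\le B$, Lemma 2 applies with $k=2(n+1)H$.

*Step 2: the model.* Let $V$ be the space of real functions on $T$ spanned by

$$
\mathbf 1_{\{\beta_l=a\}}\,h_l^{\,j}\qquad(1\le l\le L,\ \ 0\le a<60n^2,\ \ 0\le j\le2n).
$$

The set $\mathcal L:=\{(\Lambda_t(f(t)))_{t\in T}:f\in V^{n+1}\}$ is an affine space of dimension at most

$$
(n+1)(2n+1)\,60n^2L\le Cn^8(\log n)H .
$$

Put $S:=\mathcal L\cap\mathcal U$. In affine coordinates on $\mathcal L$, this set is closed and convex, and it contains the point given by $f=0$. It contains no half-line, because each $\mathcal U_t$ is bounded. So it is compact, and $S$ is a model.

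Fix a nonempty $I\subset T$ with $|I|\le n$ and a point $x\in D_I$. Write $\zeta_i:=\zeta_i(x)$ for $i\in I$. By Proposition 1, it suffices to find $f\in V^{n+1}$ such that

$$
f(i)=\zeta_i\quad(i\in I),\qquad f(t)\in W_t\quad(t\in T). \tag{5}
$$

If distinct $i,j\in I$ lie in one cell and $\rho(i,j)=0$, then $\zeta_i=\zeta_j$ and every function in $V$ takes the same value at $i$ and $j$. We may then discard $j$, so we assume that there is no such pair.

*Step 3: the interpolant.* Call $l$ *good* for a pair of indices if the inequality in part (i) or (ii) of Lemma 2, whichever applies, holds for that pair. Let $G$ be the set of those $l$ that are good for all pairs in $I$. Then

$$
|G|\ge L-\tbinom n2\nu\ge5n^2\nu. \tag{6}
$$

Let $l\in G$ and let $Q$ be a cell meeting $I$. The nodes $h_l(i)$, $i\in I\cap Q$, are distinct. By (3) and Lemma 2,

$$
\|\zeta_i-\zeta_j\|\le|h_l(i)-h_l(j)|^{5n}\qquad(i,j\in I\cap Q). \tag{7}
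$$

The nodes lie in $[0,1/B]$, so Lemma 3 applies with $m=|I\cap Q|$ and $\theta=B^{-3n}$. Let $\pi_{l,Q}$ be the resulting polynomial, and put $\psi_{l,Q}(y):=\prod_{i\in I\cap Q}(y-h_l(i))^2$. For $y\in[0,1]$ we have $0\le\psi_{l,Q}(y)\le1$ and

$$
\|\pi_{l,Q}(y)-\zeta_i\|\le\psi_{l,Q}(y)/B\quad\text{if $h_l(i)$ is a node nearest to $y$}. \tag{8}
$$

Let $\zeta_Q$ be one of the vectors $\zeta_i$, $i\in I\cap Q$. Define

$$
f(t):=\frac1{|G|}\sum_{l\in G}\ \sum_{Q:\,Q\cap I\ne\emptyset}\mathbf 1_{\{\beta_l(t)=\beta_l(Q)\}}\Big(\pi_{l,Q}(h_l(t))-\psi_{l,Q}(h_l(t))\,\zeta_Q\Big).
$$

Then $f\in V^{n+1}$. We verify (5) in two cases.

*Step 4: the cell of $t$ does not meet $I$.* By Lemma 2(i), at most $n\nu$ terms of the double sum are nonzero. By (8), each has norm at most $3$. Hence (6) gives $\|f(t)\|\le3/(5n)\le r$, and so $f(t)\in W_t$.

*Step 5: the cell $Q$ of $t$ meets $I$.* For $l\in G$, the cells meeting $I$ have distinct values of $\beta_l$, so only $Q$ contributes to $f(t)$. Thus

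$$
f(t)=\bar\pi-\bar\psi\,\zeta_Q,
$$

where $\bar\pi$ and $\bar\psi$ are the averages over $l\in G$ of $\pi_{l,Q}(h_l(t))$ and $\psi_{l,Q}(h_l(t))$. For $t=i\in I$ this gives $f(i)=\zeta_i$.

For general $t\in Q$, let $\rho:=\min_{i\in I\cap Q}\rho(t,i)$, and let $j$ attain this minimum. By (6), at least half of the $l\in G$ are good for all pairs $\{t,i\}$ with $i\in I\cap Q$. Therefore

$$
\bar\psi\ge\tfrac12\rho^{4n}. \tag{9}
$$

By (3) there is $\zeta\in W_t$ with $\|\zeta-\zeta_j\|\le\rho^{10n}$. Let $l\in G$, and let $h_l(i)$ be a node nearest to $h_l(t)$. Lemma 2(iii) gives

$$
|h_l(i)-h_l(j)|\le2|h_l(t)-h_l(j)|\le2\rho,
$$

so $\|\zeta_i-\zeta_j\|\le(2\rho)^{5n}$ by (7). Averaging (8) over $G$, and then using $\rho\le1/B$ and (9), we obtain

$$
\|\bar\pi-\zeta\|\le\frac{\bar\psi}B+(2\rho)^{5n}+\rho^{10n}\le\frac{\bar\psi}B+\frac{64}B\rho^{4n}\le\frac{129}B\bar\psi .
$$

Also $\|\zeta-\zeta_Q\|\le2B^{-10n}\le1/B$. Consequently

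$$
\|f(t)-(1-\bar\psi)\zeta\|\le\|\bar\pi-\zeta\|+\bar\psi\|\zeta-\zeta_Q\|\le\frac{130}{B}\bar\psi\le r\bar\psi .
$$

It follows that $f(t)\in(1-\bar\psi)W_t+\bar\psi\,r\mathbb B_{n+1}\subset W_t$. This proves (5). □

Theorem 1 gives a robust Farkas lemma whose certificates come from one finite-dimensional family.

**Corollary 1** *Suppose that $F\neq\emptyset$, $M$ is closed and $H(\mathcal U)<\infty$. Then there is a model $S$ with at most $Cn^8(\log n)H(\mathcal U)$ parameters such that, for every $(c,\gamma)\in\mathbb R^{n+1}$, the following are equivalent:*

1. *$\langle c,x\rangle\ge\gamma$ for all $x\in F$;*
2. *there are $u\in S$ and $\lambda\in\mathbb R_+^{(T)}$ with $\sum_t\lambda_ta_t=c$ and $\sum_t\lambda_tb_t\ge\gamma$.*

*Proof* Since the sets $\mathcal U_t$ are convex, so is $M$ [13, Proposition 1]. When $M$ is closed and convex, statement 1 is equivalent to $(c,\gamma)\in M$ [13, Corollary 3]. Theorem 1 provides a model of the stated size with $M(S)=M$. □

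The next example, which follows the argument of [17], shows that the factor depending on $n$ in Theorem 1 must grow at least linearly.

**Example 2** Let $\mathcal U_t=[-1,1]\,(\alpha_t,0)$ for $t=1,\dots,m$, where $m\ge n$ and any $n$ of the vectors $\alpha_t\in\mathbb R^n$ are linearly independent. Each $t$ contributes to $\mathcal R$ a subset of the unit ball of a two-dimensional space. So $H(\mathcal U)\le2+\log_3m$ by (V).

In an exact model with $q$ parameters, write $u_t(z)=\theta_t(z)(\alpha_t,0)$. By Proposition 1, any $n$ of the affine functions $\theta_t$ take every pattern of values $\pm1$.

Let $s=\lfloor n/2\rfloor$. By [17, Lemma 2.2], there are at least $(c_0m/s)^{s/2}$ subsets of $T$ of size $s$ whose pairwise intersections have size at most $s/2$, where $c_0>0$ is absolute. The averages of the $\theta_t$ over these subsets are $1$-separated. Hence $3^{q+1}\ge(c_0m/s)^{s/2}$, and

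$$
\liminf_{m\to\infty}\frac{q(\mathcal U)}{H(\mathcal U)}\ge\frac12\Big\lfloor\frac n2\Big\rfloor .
$$

## 4 Standard uncertainty sets

We write $\asymp_n$ for equality up to positive factors depending only on $n$, allowing both sides to be infinite. Theorem 1 gives $1+q(\mathcal U)\asymp_nH(\mathcal U)$. In this section $\xi:=(x,-1)$.

**Corollary 2**

(i) *If $|T|=m$, then $q(\mathcal U)\le Cn^8(\log n)(n+2+\log m)$.*

(ii) *Let $\mathcal U_t=\bar u_t+E_t[-1,1]^{d_t}$ with injective matrices $E_t$. Let $N$ be the number of distinct lines spanned by individual columns of these matrices. Then $1+q(\mathcal U)\asymp_n\log(2+N)$.*

(iii) *Let $\mathcal U_t=\bar u_t+E_tW$, where $W$ is the unit $\ell_p$-ball of $\mathbb R^{n+1}$, $1<p<\infty$, and each $E_t$ is invertible with condition number at most $\kappa$. Then $q(\mathcal U)\le C_{n,p}\log(2\kappa)$.*

*Proof* (i) Each $t$ contributes to $\mathcal R$ a subset of the unit ball of a space of dimension at most $n+2$. Hence $P(\varepsilon)\le m(3/\varepsilon)^{n+2}$.

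(ii) For almost every $x$, the worst-case point of $[-1,1]^{d_t}$ has coordinates $-\operatorname{sign}\langle e,\xi\rangle$, where $e$ runs over the columns of $E_t$. These functions belong to $\mathcal R$. Nonparallel columns give functions that differ by $2$ on an open set, so $P(1)\ge N$. Conversely, there are at most $(2N+1)^{n+1}$ different lists of coordinate functions, so $P(\varepsilon)\le(2N+1)^{n+1}(3/\varepsilon)^{n+2}$.

(iii) After dilations, all singular values of the $E_t$ lie in $[1,\kappa]$. The worst-case point of $W$ is $-J(E_t^\top\xi)$, where $J$ is the gradient of the dual norm. The map $J$ is positively homogeneous of degree zero and Hölder continuous on the unit sphere. For matrices $E,E'$ with singular values at least $1$,

$$
\Big\|\frac{Ey}{\|Ey\|}-\frac{E'y}{\|E'y\|}\Big\|\le2\|E-E'\|\qquad(y\ne0). \tag{10}
$$

Thus an element of $\mathcal R$ depends Hölder continuously on $E_t$ and on $n+2$ bounded coefficients, with constants depending only on $n$ and $p$. This gives $P(\varepsilon)\le(C_{n,p}\kappa/\varepsilon)^{C_{n,p}}$. □

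Now let $\mathcal U_t=\bar u_t+\mathcal E_t$, where $\mathcal E_t=E_t\mathbb B_{d_t}$, the matrix $E_t$ is injective and $1\le d_t\le n+1$. Call $\mathcal E_t$ and $\mathcal E_s$ *comparable* if $\lambda\mathcal E_t\subset\mathcal E_s\subset2\lambda\mathcal E_t$ for some $\lambda>0$. This relation is symmetric.

**Corollary 3** *For such ellipsoids, let $N$ be the supremum of the sizes of pairwise incomparable finite subfamilies. Then*

$$
1+q(\mathcal U)\asymp_n1+\log N .
$$

*In particular, an exact model exists if and only if the $\mathcal E_t$ span only finitely many different subspaces and their ratios of longest to shortest nonzero axis are bounded.*

*Proof* Put $\eta_t(\xi):=E_t^\top\xi/\|E_t^\top\xi\|$. The class $\mathcal R$ consists of the functions $\alpha+\langle\beta,\eta_t\rangle$ with $|\alpha|+\|\beta\|\le1$.

For the upper bound, assume $N<\infty$ and take a maximal pairwise incomparable subfamily. Every $\mathcal E_s$ is comparable with some member $\mathcal E_t$. Then $\eta_s=\Gamma\eta_t/\|\Gamma\eta_t\|$ for a matrix $\Gamma$ with singular values in $[1,2]$. By (10), $P(\varepsilon)\le N(C_n/\varepsilon)^{(n+2)^2}$, so $H(\mathcal U)\le C'_n+\log N$.

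For the lower bound, we claim that $\mathcal E_t$ and $\mathcal E_s$ are comparable whenever $d_t=d_s$ and $\|\eta_t-\eta_s\|\le1/4$ for almost all $x$. By homogeneity, oddness and continuity, this inequality extends to all $\xi\in\mathbb R^{n+1}$ outside the kernels of $E_t^\top$ and $E_s^\top$.

These kernels coincide. Indeed, suppose that $E_t^\top\xi_0=0\neq E_s^\top\xi_0$, and choose $\xi_1$ with $E_t^\top\xi_1\ne0$. Taking $\xi=\xi_0\pm\delta\xi_1$ with $\delta\downarrow0$ shows that both vectors $\pm\eta_t(\xi_1)$ lie within $1/4$ of $\eta_s(\xi_0)$, which is impossible.

Hence $E_s^\top=\Gamma E_t^\top$ with $\Gamma$ invertible, and $\big\|\Gamma y/\|\Gamma y\|-y\big\|\le1/4$ for all unit vectors $y$. If $d_t=1$ the claim follows. Otherwise, let $y_1,y_2$ be orthonormal right singular vectors for the largest and smallest singular values $\sigma_1,\sigma_2$ of $\Gamma$. The vectors $(y_1\pm y_2)/\sqrt2$ are orthogonal, so their normalized images have inner product at most $1/2$. That is,

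$$
\frac{\sigma_1^2-\sigma_2^2}{\sigma_1^2+\sigma_2^2}\le\frac12 .
$$

Thus $\sigma_1\le\sqrt3\,\sigma_2$, which proves the claim.

In Step 1 of the proof of Theorem 1 we may take $\zeta_t=(-\eta_t,0)$. The claim and (4), with $\delta=1/4$, give

$$
N\le(n+1)\big(24\sqrt{n+1}\big)^{(n+1)H(\mathcal U)},
$$

which is the lower bound.

Finally, comparable ellipsoids span the same subspace and have axis ratios within a factor $2$. So the stated condition is necessary for $N<\infty$. Conversely, within one subspace, ellipsoids of axis ratio at most $\kappa$ are, up to dilation, given by square matrices with singular values in $[1,\kappa]$. If two such matrices are at distance at most $1/3$, the ratio of the support functions lies in $[2/3,4/3]$, so the ellipsoids are comparable. By (V), each subspace contributes at most $(9\kappa)^{(n+1)^2}$ to $N$. □

**Example 3** Let the $\mathcal E_t$ run over all full-dimensional centered ellipsoids with axis ratio at most $\kappa$. The last estimate gives $N\le(9\kappa)^{(n+1)^2}$. Consider two ellipsoids with semi-axes $\kappa,1,\dots,1$ whose long axes make an angle with sine at least $2/\kappa$. The ratio of their support functions is at least $2$ in one direction and at most $1/2$ in another, so they are incomparable. Thus $N$ is at least a constant multiple of $\kappa$, and

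$$
1+q(\mathcal U)\asymp_n\log(2\kappa).
$$

As in [13], scenarios have so far been arbitrary selections. When the worst-case data depend regularly on $t$, regular parameter functions suffice, although we then give no bound on their number.

**Proposition 3** *Let $T\subset\mathbb R^k$ be compact and let $\mathcal U_t=\bar u_t+E_tW$, where $W\subset\mathbb R^d$ is compact and convex with $0\in\operatorname{int}W$. For each $x\in\mathbb R^n$, let $\zeta^x:T\to W$ be such that $\bar u_t+E_t\zeta^x(t)$ attains the minimum defining $g_t(x)$ for every $t$. For a finite-dimensional space $V$ of maps $T\to\mathbb R^d$, consider the model*

$$
S_V:=\{(\bar u_t+E_tf(t))_{t\in T}:\ f\in V,\ f(T)\subset W\}.
$$

(i) *If the maps $\zeta^x$ extend to a bounded subset of $C^{2n+1}(\Omega,\mathbb R^d)$ for a closed ball $\Omega\supset T$, then $S_V$ is exact for some space $V$ of polynomial maps.*

(ii) *If the maps $\zeta^x$ are Hölder continuous with a common exponent and constant, then $S_V$ is exact for some space $V$ of continuous maps.*

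*Proof* (i) Rescale so that $\Omega$ has diameter at most $1$, and choose $r>0$ with $r\mathbb B_d\subset W$. Fix $x$ and $t_1,\dots,t_n\in T$, and put $\psi(t):=\prod_{i=1}^n\|t-t_i\|^2\le1$. Apply the identity

$$
\varphi(t)=\varphi(s)+\sum_{j=1}^k(t-s)_j\int_0^1\partial_j\varphi(s+\theta(t-s))\,d\theta
$$

first to $\zeta^x$ and then repeatedly to the integrals, with $s=t_1,t_1,\dots,t_n,t_n$ in turn. We obtain

$$
\zeta^x=\pi+\sum_\alpha\omega_\alpha\varphi_\alpha .
$$

Here $\pi$ is a polynomial of degree less than $2n$, the sum has $k^{2n}$ terms, and each $\omega_\alpha$ is a polynomial of degree $2n$ with $|\omega_\alpha|\le\psi$. The maps $\varphi_\alpha$ are bounded in $C^1$, uniformly in $x$ and the $t_i$.

By the Arzelà–Ascoli and Weierstrass theorems there are polynomials $\tilde\varphi_\alpha$ and $\tilde\zeta$, of degree bounded independently of $x$ and the $t_i$, with

$$
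\sum_\alpha\|\tilde\varphi_\alpha-\varphi_\alpha\|_\infty+\|\tilde\zeta-\zeta^x\|_\infty\le r .
$$

The polynomial $f:=\pi+\sum_\alpha\omega_\alpha\tilde\varphi_\alpha-\psi\tilde\zeta$ satisfies $\|f-(1-\psi)\zeta^x\|\le r\psi$ on $T$. Hence $f(T)\subset W$ and $f(t_i)=\zeta^x(t_i)$ for all $i$. Proposition 1 now applies.

(ii) By Assouad's theorem [1], for each $0<\gamma<1$ there is a map $\tau$ from $\mathbb R^k$ to some Euclidean space such that $\|\tau(t)-\tau(s)\|$ lies between two positive multiples of $\|t-s\|^\gamma$. For small $\gamma$,

$$
\|\zeta^x(t)-\zeta^x(s)\|\le C'\|\tau(t)-\tau(s)\|^{2n+2}\qquad(t,s\in T),
$$

with $C'$ independent of $x$. Thus the maps $\zeta^x\circ\tau^{-1}$, with all derivatives prescribed to be zero, are uniformly bounded Whitney jets of class $C^{2n+1,1}$ on $\tau(T)$. Such jets have extensions that are uniformly bounded in $C^{2n+1,1}$ [18, Chapter VI, Theorem 4]. Apply (i) on $\tau(T)$ and compose the resulting polynomials with $\tau$. □

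For instance, (i) applies to ellipsoids when $E_t$ is invertible and of class $C^{2n+1}$ on $\Omega$. Part (ii) applies to $\ell_p$-balls, $1<p<\infty$, when $E_t$ is invertible and Hölder continuous on $T$.

## 5 Fixed nominal data

For particular nominal data many constraints may be redundant, so the shapes of the sets $\mathcal U_t$ alone cannot force a large model. The lower bound does, however, hold for one suitably enlarged program.

**Theorem 2** *For every $\mathcal U$ there are vectors $\alpha_t\in\mathbb R^5$, $t\in T$, such that the uncertain system*

$$
\langle a_t,x\rangle+\langle\alpha_t,y\rangle\ge b_t,\qquad(a_t,b_t)\in\mathcal U_t,\ \ t\in T, \tag{11}
$$

*in the variables $(x,y)\in\mathbb R^{n+5}$ has a Slater point and the following property. Every model $S$ of (11) that satisfies $\sup(ODP_S)=\sup(ODP)$ for all $c\in\mathbb R^{n+5}$ has at least $H(\mathcal U)-1$ parameters.*

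*Proof* The entropy is a supremum over finite configurations. Hence some finite or countable set $T_0=\{t_1,t_2,\dots\}\subset T$ indexes a subfamily with the same entropy. Put $\tau_{t_i}:=1/i$, and $\tau_t:=0$ for $t\notin T_0$. Define

$$
\omega_t:=1+\max_{u\in\mathcal U_t}\|u\|,\qquad \alpha_t:=\omega_t(1,\tau_t,\tau_t^2,\tau_t^3,\tau_t^4).
$$

Identify $y$ with a polynomial of degree at most four, so that $\langle\alpha_t,y\rangle=\omega_t\,y(\tau_t)$. Then $x=0$, $y\equiv1$ satisfies all the constraints strictly.

Let $I=\{s,s'\}\subset T_0$, where $s=s'$ is allowed, and let $x\in D_I$. Choose an affine function $y_0$ with $\omega_ty_0(\tau_t)=-g_t(x)$ for $t\in I$, and put

$$
y(\tau):=y_0(\tau)+R(\tau-\tau_s)^2(\tau-\tau_{s'})^2 .
$$

We check the hypotheses of Lemma 1 for (11) at $(x,y)$. The worst slacks of the constraints in $I$ vanish, and the vectors $\alpha_t$, $t\in I$, are linearly independent. This gives (i). The first coordinate of each $\alpha_t$ is at least $1$, which gives (ii).

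The points $\tau_t$, $t\notin I$, are bounded away from $\tau_s$ and $\tau_{s'}$. So, for large $R$, every slack of a constraint $t\notin I$ is at least

$$
\omega_t\big(y(\tau_t)-\|(x,-1)\|\big)\ge3\omega_t\ge\|(a_t,\alpha_t)\| .
$$

This gives (iii).

By Lemma 1, some scenario in $S$ has $(a_t,b_t)=w_t(x)$ for $t\in I$. Delete the deterministic coordinates and restrict the model to $T_0$. Proposition 2 then gives the result. □

## 6 Conclusion

For $n\ge2$ variables and compact convex uncertainty sets, the independent uncertain parameters of a linear semi-infinite program can be replaced by finitely many shared affine parameters, without changing the robust moment cone for any admissible nominal data, exactly when the response entropy is finite. The entropy determines the number of parameters up to an additive one and a factor polynomial in $n$.

The best such factor lies between the orders $n$ and $n^8\log n$, and we have not determined it. Our results concern dimension only. They do not provide a computationally efficient description of the parameter set $Z$.
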